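\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An infinite staircase in the expressivity of \lowercase{o}Z\lowercase{e}NN layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The oZeNN layer of Carvalho, Costa, Mour\~ao and Oliveira builds $N^d$ sine features out of $2Nd$ weights and biases. We ask what these features span at a random initialization with symmetric weights $W$ and uniform biases. Let $s_1\ge s_2$ be the sides of a rectangle, in units of $\pi\,\E|W|^{-1}$. Counting features suggests that the infinitely wide layer is complete on the rectangle when $s_1s_2<1$. We show that the true boundary is an infinite staircase: apart from countably many corner points, the layer is almost surely incomplete exactly when $s_1>1+1/n$ and $s_2>1-1/n$ for some integer $n\ge1$. We also prove that:
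i) a similar law holds in every input dimension $d\geq 2$;
ii) at large finite width, for instance with Gaussian weights, the same staircase bounds the set of frequencies that the layer can represent with bounded output weights;
iii) for scalar inputs, the Zeta Neural Tangent Kernel is strictly positive on $L^2(I)$ if and only if $|I|\le3\pi\,\E|W|^{-1}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Zeta Neural Networks (ZeNNs) were proposed in \cite{ZeNN} as a modification of multi-layer perceptrons (MLPs) in which the $j$-th neuron receives a frequency factor $j$ and a convergence factor $j^{-\alpha}$. Their infinite width limit does not average out the initialization. It keeps countably many features, each with its own random frequency and phase.

This raises the question of whether one realization has enough features to approximate every function. We answer it for the sine activation. The answer depends on the size of the input domain and, in an unexpected way, on its shape.

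\subsection{The features of an oZeNN layer}

For inputs in $\R^d$, the first layer proposed in \cite[Section 3.1]{ZeNN} is the following.

\begin{definition}
The oZeNN layer of width $N\le\infty$, with sine activation, has the features
\begin{equation}\label{features}
\varphi_{\vec j}(x)=\sin\Big(\sum_{\nu=1}^d\big(W_{\nu j_\nu}\,j_\nu\,x_\nu+b_{\nu j_\nu}\big)\Big),\qquad 1\le j_1,\dots,j_d\le N .
\end{equation}
We call it \emph{complete} on a box $Q=I_1\times\dots\times I_d$ if these span a dense subspace of $L^2(Q)$.
\end{definition}

We have dropped the convergence factors, which do not change the span. Throughout, all weights and biases are independent, the weights have a common even density $p$, and the biases are uniform on $[0,2\pi]$. The peculiarity of \eqref{features} is that its parameters are shared: the frequencies form a Cartesian product, and each phase is a sum of $d$ biases.

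\subsection{What counting predicts}

Set $\rho=\E|W|^{-1}$. About $\rho R$ of the frequencies $jW_{\nu j}$, $j\ge1$, lie in $[-R,R]$, so about $(\rho R)^d$ features have their frequency in $[-R,R]^d$. Real functions on $Q$ with this bandwidth have about $\prod_\nu(|I_\nu|R/\pi)$ degrees of freedom. In terms of the normalized sides
\begin{equation}\label{sides}
s_\nu=\frac{|I_\nu|}{\pi\rho},
\end{equation}
one therefore expects completeness when $s_1\cdots s_d<1$.

\subsection{Contributions}

We show that this prediction is right for cubes and \emph{wrong in general}. The true boundary is a staircase with infinitely many steps (Theorem~\ref{thm:stairs}). For Gaussian weights $\rho=\infty$ and the infinite layer is always complete, but the staircase then \emph{reappears in frequency space} at finite width, even on a square (Theorem~\ref{thm:band}). For scalar inputs we find the exact \emph{positivity threshold} of the Zeta Neural Tangent Kernel (ZeNTK), including the critical case (Theorem~\ref{thm:kernel}). Section~\ref{sec:chains} explains where the steps come from.

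\subsection{Related results}

Universal approximation for ZeNNs, with the inner parameters free to vary, is noted in \cite{ZeNN}. That work also shows that the ZeNTK converges and depends on the parameters, but does not study its strict positivity. For infinitely wide MLPs, positivity on finite data sets holds for all non-polynomial activations \cite{Pos}. Eigenvalue bounds on finite data sets for periodic activations are given in \cite{SCL}. Sinusoidal features with independent frequencies and uniform phases were used in \cite{RR}, and the bandwidth of the kernels of sinusoidal networks is studied in \cite{Tancik,BK}.

In one variable, the completeness radius of a system of exponentials is given by the Beurling--Malliavin theorem \cite{BM}. Random frequencies are treated in \cite{SU,CL,Ghosh}, and vector exponentials in \cite{AI}. The scalar theory concerns the zeros of a Fourier transform. A sine with a random phase instead relates two of its values, so those results do not decide our question even for $d=1$. In several variables, Landau's theorem \cite{Landau} makes the count above a necessary condition for stable expansions, but gives no criterion for completeness. We know of no earlier completeness problem whose answer is a staircase.

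Several of our tools are borrowed. The chains of Section~\ref{sec:chains} are analytic versions of Kronecker's singular blocks of a matrix pencil \cite[Ch.~XII]{Gant}, whose tensor products are described in finite dimensions in \cite{Hers}. Our stability condition imitates the one for vector bundles \cite{Mumford}. Lemma~\ref{lem:poisson} is a von Neumann dimension count, as in Gabor analysis \cite{DLL}, written as a mass transport \cite{BLPS}. The estimates of Lemma~\ref{lem:scalar} are classical \cite{Levin}.

\section{Main theoretical results: counting versus the staircase}

The proofs of the results of this section are given in the appendices.

\begin{definition}
Let $d\ge2$ and $s\in(0,\infty)^d$, with the coordinates relabelled so that $s_1\ge\dots\ge s_d$. We say that $s$ is \emph{above the staircase} if $s_2>1$, or if for some integer $n\ge1$
\begin{equation}\label{above}
s_1>1+\frac1n\quad\text{and}\quad s_d>1-\frac1n .
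\end{equation}
We say that $s$ is \emph{below the staircase} if $s_2<1$ and, for some integer $n\ge1$,
\begin{equation}\label{below}
s_1\le1+\frac1n\quad\text{and}\quad s_d\le1-\frac1{n+1},\quad\text{with at least one inequality strict.}
\end{equation}
\end{definition}

Every $s$ is either above or below the staircase, except possibly when $s_2=1$ or $(s_1,s_d)=(\frac{n+1}{n},\frac n{n+1})$. To see this when $s_2<1$, consider the least $n$ with $s_d\le\frac{n}{n+1}$. For $d=2$ the only exceptions are these corners and their limit $(1,1)$.

\begin{theorem}[oZeNN layers are complete below a staircase]\label{thm:stairs}
Let $d\ge2$, $N=\infty$ and $\rho<\infty$, and let $s$ be given by \eqref{sides}.
\begin{enumerate}
\item If $s$ is below the staircase, then almost surely the layer is complete on $Q$.
\item If $s$ is above the staircase, then almost surely an infinite dimensional space of smooth functions supported in $Q$ is orthogonal to all the features.
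\end{enumerate}
If $\rho=\infty$, the layer is almost surely complete on every box.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.3]
\foreach \n in {1,...,40}{
\fill[gray!35] (0,0) rectangle ({1+1/\n},{\n/(\n+1)});
\fill[gray!35] (0,0) rectangle ({\n/(\n+1)},{1+1/\n});}
\draw[dashed,domain=0.44:2.27,samples=80] plot (\x,{1/\x});
\draw[->] (0,0)--(2.35,0) node[right]{$|I_1|/\pi\rho$};
\draw[->] (0,0)--(0,2.35) node[above]{$|I_2|/\pi\rho$};
\foreach \t in {1,2}{\draw (\t,0)--(\t,-0.03) node[below]{$\t$};
\draw (0,\t)--(-0.03,\t) node[left]{$\t$};}
\end{tikzpicture}
\caption{For $d=2$ the layer is complete in the shaded region. The dashed hyperbola is the boundary predicted by counting.}
\label{fig}
\end{figure}

\begin{remark}
The inner corners in Figure~\ref{fig} lie on the line $s_1+s_2=2$ and the outer ones on the hyperbola $s_1s_2=1$. For example, the layer is complete for $s=(1.49,0.66)$, of area about $0.98$, and incomplete for $s=(1.51,0.51)$, of area about $0.77$.
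\end{remark}

We now turn to finite width. Fix $\xi\in(\R\setminus\{0\})^d$, and measure how well the layer represents the plane wave of frequency $N\xi$ with complex output weights of total size $A$:
$$\mathcal E_N(A)=\inf\Big\{\Big\|e^{-iN\xi\cdot x}-\sum_{\vec j}a_{\vec j}\,\varphi_{\vec j}\Big\|_{L^2(Q)}\ :\ \sum_{\vec j}|a_{\vec j}|\le A\Big\}.$$
Near this frequency, the role of $\rho$ is played by $\rho(\xi_\nu)=\E\big[|W|^{-1};\,|W|>|\xi_\nu|\big]$, which is always finite.

\begin{theorem}[The pass band of a wide oZeNN layer is a staircase]\label{thm:band}
Let $d\ge2$. Suppose that $p$ is continuous almost everywhere, that $|w|\,p(w)$ is bounded, and that all $\rho(\xi_\nu)>0$. Set $s_\nu=|I_\nu|/(\pi\rho(\xi_\nu))$ and let $\eps>0$.
\begin{enumerate}
\item If $s$ is below the staircase, there is $A<\infty$ such that $\liminf_{N\to\infty}\Prob[\mathcal E_N(A)\le\eps]\ge1-\eps$.
\item If $s$ is above the staircase, there is $c>0$ such that $\liminf_{N\to\infty}\Prob[\mathcal E_N(A)\ge c]\ge1-\eps$ for every $A<\infty$.
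\end{enumerate}
\end{theorem}

\begin{remark}[Gaussian weights]
For $W\sim\mathcal N(0,1)$ we have $\rho(\xi_\nu)=(2\pi)^{-1/2}\int_{\xi_\nu^2/2}^\infty e^{-u}\,du/u$, so $|\xi_\nu|\mapsto s_\nu$ is an increasing bijection of $(0,\infty)$. Hence, on any rectangle, the pass band in each quadrant of the frequency plane is Figure~\ref{fig} with its axes reparametrized. All of the steps are present.
\end{remark}

Our last result concerns the scalar ZeNN $f_\theta(x)=\sum_{j\ge1}j^{-\alpha}\big(a_j\sin(W_j\,j\,x+b_j)+c_j\big)$. Let $\alpha>3/2$, and let the $a_j$ be iid, square integrable and almost surely nonzero. With $\phi_j(x)=W_jjx+b_j$, the ZeNTK
\begin{equation}\label{zentk}
K^\infty_\theta(x,x')=\sum_{j\ge1}j^{-2\alpha}\Big(1+\sin\phi_j(x)\sin\phi_j(x')+a_j^2(1+j^2xx')\cos\phi_j(x)\cos\phi_j(x')\Big)
\end{equation}
almost surely converges locally uniformly. It defines a positive semi-definite operator on $L^2(I)$, which we call \emph{strictly positive} if it is injective.

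\begin{theorem}[The positivity threshold of the ZeNTK]\label{thm:kernel}
Let $I$ be a bounded interval and $\rho\le\infty$. Almost surely:
\begin{enumerate}
\item the features $\sin\phi_j$, $j\ge1$, are complete in $L^2(I)$ if and only if $|I|\le\pi\rho$;
\item the ZeNTK is strictly positive on $L^2(I)$ if and only if $|I|\le3\pi\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
We do not decide the exceptional points that are neither above nor below the staircase. All three theorems concern the inner parameters at initialization. The image experiments of \cite{ZeNN} start from zero biases and add a cosine layer and dense layers, and our results make no claim about that model.
\end{remark}

\section{Chains}\label{sec:chains}

Translating $Q$ does not change the joint law of the weights and of the biases modulo $2\pi$. So from now on $Q=\prod_\nu[-L_\nu,L_\nu]$, and \eqref{sides} reads $L_\nu=s_\nu\pi\rho/2$. We write $y=\operatorname{Im}z$, and denote by $B_L$ the space of entire functions with $|F(z)|\le C\exp(\sum_\nu L_\nu|y_\nu|)$. If $g\in L^2(Q)$, then $G(z)=\int g(x)e^{-iz\cdot x}dx$ belongs to $B_L$, and
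\begin{equation}\label{null}
\int g(x)\sin(\lambda\cdot x+b)\,dx=\frac{ie^{-ib}}{2}\Big(G(\lambda)-e^{2ib}G(-\lambda)\Big).
\end{equation}

\subsection{Nodes}

A \emph{node system} is a pair of disjoint locally finite sets $\Pi_0,\Pi_1\subset\R$, each of whose points $x$ carries a mark $\omega_x$ in the unit circle $\T$. For $k\in\Z$ we put $\Pi_k=\Pi_{k\bmod2}$. We use two random models, each with a density $\rho\in(0,\infty)$.
\begin{itemize}
\item[(Z)] Neuron $j\ge1$ places the node $jW_j$ in $\Pi_0$ and the node $-jW_j$ in $\Pi_1$, both with mark $e^{2ib_j}$. We allow $\int p<1$, in which case each neuron is absent with the remaining probability. Here $\rho=\int p(w)\,dw/|w|$.
\item[(P)] $\Pi_0$ and $\Pi_1$ are independent Poisson processes of intensity $\rho/2$, with independent uniform marks.
\end{itemize}
In $d$ variables we take independent systems $\Pi^1,\dots,\Pi^d$ of densities $\rho_\nu$, set $\Pi_k=\Pi^1_k\times\dots\times\Pi^d_k$, and multiply the marks. We always write $L_\nu=s_\nu\pi\rho_\nu/2$.

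\subsection{Open and closed chains}

A sequence of functions $(u_k)$ in $B_L$ satisfies \emph{link $k$} if
\begin{equation}\label{link}
u_k(x)=\omega_x\,u_{k-1}(x)\quad\text{for all }x\in\Pi_k .
\end{equation}
A \emph{chain} is a sequence indexed by $\Z$ that satisfies every link. By \eqref{null}, $g$ annihilates all the features of the infinite layer exactly when $u_k(z)=G((-1)^kz)$ is a chain for model (Z).

A finite sequence $(u_{a+1},\dots,u_{a+r})$ is an \emph{open chain} of length $r$ if it satisfies links $a+2,\dots,a+r$. It is a \emph{closed chain} if its extension by zero also satisfies links $a+1$ and $a+r+1$. Thus $r$ functions are subject to $r-1$ or to $r+1$ links. In one variable, this count gives the exact threshold.

\begin{proposition}\label{prop:one}
Let $d=1$, in either model. Put $\kappa=1-1/r$ for open chains of length $r$, and $\kappa=1+1/r$ for closed ones. Almost surely, if $s\le\kappa$ the only such chain is zero, while if $s>\kappa$ their values at any point of $\CC$ that is not a node fill $\CC^r$.
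\end{proposition}

\subsection{Where the steps come from}

Multiply, term by term, a closed chain of length $n$ in one variable and open chains of length $n$ in the others. The product satisfies every link. By Proposition~\ref{prop:one} the factors exist under condition \eqref{above}, which is the $n$-th step. The next result says that the list of obstructions is then essentially complete.

\begin{proposition}\label{prop:many}
Let $d\ge2$, in either model. Almost surely:
\begin{enumerate}
\item If $s$ is below the staircase, every chain is zero.
\item If $s$ is above the staircase, there are entire functions $U,V$ with $U(0)=1$, such that $|U(z)|+|V(z)|\le C_m(1+|z|)^{-m}\exp(\sum_\nu L_\nu|y_\nu|)$ for every $m$, and
\begin{equation}\label{UV}
U=\omega V\ \text{ on }\Pi_0,\qquad V=\omega U\ \text{ on }\Pi_1 .
\end{equation}
\end{enumerate}
\end{proposition}

Note that \eqref{UV} says that the sequence equal to $U$ for even $k$ and to $V$ for odd $k$ is a chain.

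\appendix

\section{Counting nodes and scalar estimates}

In this appendix and the next, $d=1$. Each model is a function of a sequence of independent \emph{blocks}: the neurons in (Z), and the configurations in the intervals $[a,a+1)$, $a\in\Z$, in (P). A block contains finitely many nodes. By Kolmogorov's law, a random variable that is unaffected by changing finitely many blocks is almost surely constant. The \emph{counting function} of a set is its number of points in $(0,t]$ for $t>0$, and minus its number of points in $[t,0)$ for $t<0$.

\begin{lemma}\label{lem:count}
In both models, almost surely:
\begin{enumerate}
\item The counting function of $\Pi_0\cup\Pi_1$ is $\rho t+O(|t|^{3/5})$, and each $\Pi_k$ has $(\rho+o(1))t$ points in $[-t,t]$.
\item Let $n_k(R)=\sum_{x\in\Pi_k}\log^+(R/|x|)$. For all integers $c_0,c_1\ge0$, not both zero,
$$\limsup_{R\to\infty}\frac{c_0n_0(R)+c_1n_1(R)-(c_0+c_1)\rho R}{\log R}=+\infty .$$
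\end{enumerate}
\end{lemma}

\begin{proof}
In (Z), let $\eta_j=1/|W_j|$, with $\eta_j=0$ for absent neurons. The number of nodes in $(0,t]$ is $\sum_j1\{j\le t\eta_j\}$, a sum of independent indicators with mean $\E\lfloor t\eta_1\rfloor\in[\rho t-1,\rho t]$. In (P) the counts are Poisson. Bernstein's inequality and the Borel--Cantelli lemma along integer $t$ give (1).

In (Z) we have $n_0(R)=n_1(R)=\sum_j\log^+(R\eta_j/j)$, with mean $\int_0^R\E\lfloor t\eta_1\rfloor\,dt/t=\rho R+O(\log R)$. The variance is $\sum_jv(j/R)$, where $v(u)=\operatorname{Var}\log^+(\eta_1/u)$ is continuous and is positive for small $u$. So the variance is at least $cR$. The third moments of the terms add up to at most $R\,\E\int_0^\infty(\log^+(\eta_1/u))^3du=6\rho R$, and Lyapunov's central limit theorem applies. In (P), $n_0(R)$ and $n_1(R)$ are independent, with $m$-th cumulant $m!\,\rho R$, so they are asymptotically normal too. In both cases the numerator in (2) exceeds $\sqrt R$ with probability bounded away from zero as $R\to\infty$. Hence (2) has positive probability, and by Kolmogorov's law it has probability one.
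\end{proof}

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item For each $\eps>0$ there is an even entire function $m_\eps$, with only real zeros, such that $m_\eps(0)=1$ and $|m_\eps(z)|\le C\exp(\eps|y|-|z|^{4/5})$.
\item Let $Z\subset\R\setminus\{0\}$ be locally finite, with counting function $\beta t+O(|t|^{2/3})$, and let $P_Z(z)=\lim_{R\to\infty}\prod_{x\in Z,\,|x|<R}(1-z/x)$. Then $|P_Z(z)|\le C\exp(\pi\beta|y|+|z|^{3/4})$. If $Z$ is uniformly separated, then also $|P_Z(z)|\ge c_\delta\exp(\pi\beta|y|-|z|^{3/4})$ whenever $\operatorname{dist}(z,Z)\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $m_\eps(z)=\prod_{k\ge1}\operatorname{sinc}(\eps z/(6k^{6/5}))$, where $\operatorname{sinc}w=\sin w/w$. We have $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$ and $\sum k^{-6/5}<6$. For large $|z|$, at least $c|z|^{5/6}$ factors have $|w|\ge e$. The bound follows.

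(2) Let $\Delta(t)$ be the counting function minus $\beta t$. The principal value of $\int_\R\log|1-z/t|\,dt$ is $\pi|y|$. For $|y|\ge1$, integration by parts therefore gives
$$\Big|\log|P_Z(z)|-\pi\beta|y|\Big|\le\int_\R\frac{|\Delta(t)|\,|z|}{|t|\,|t-z|}\,dt\le C|z|^{2/3}\log(2|z|),$$
where the integral is split at $|t|=|z|/2$ and $|t|=2|z|$. For $|y|<1$ put $z^*=\operatorname{Re}z+i$. Then $1\le|P_Z(z^*)/P_Z(z)|^2\le\prod_{x\in Z}(1+|z-x|^{-2})$. The last product is bounded if $Z$ is separated and $\operatorname{dist}(z,Z)\ge\delta$.
\end{proof}

We shall use the intervals $J_n=[n^3,(n+1)^3)$, $n\in\Z$. A locally finite subset of $\R\setminus\{0\}$ with exactly $\lfloor\beta|J_n|\rfloor$ points in $J_n$, for all large $|n|$, satisfies the hypothesis of (2).

We also need two standard facts. The first is \emph{Poisson approximation} \cite{LeCam}. Suppose that independent marked points fall in a window with probabilities $\pi_j$. Then the total variation distance between their configuration in the window and a Poisson process is at most $\sum\pi_j^2$ plus the $L^1$ distance between the two intensities. The second is \emph{McDiarmid's inequality} \cite{McD}. If a function of $M$ independent variables changes by at most $D$ when one of them is changed, it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(MD^2))$.

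\section{Random interpolation problems and the proof of Proposition \ref{prop:one}}

Let $T_0(\omega)$ and $T_1(\omega)$ be matrices with $r$ columns and entries polynomial in $\omega$. Each is assumed to have linearly independent rows (possibly none) for all $\omega\in\T$. A \emph{solution} is an entire function $H:\CC\to\CC^r$ such that
$$T_k(\omega_x)H(x)=0\qquad\text{for all }x\in\Pi_k,\ k=0,1.$$
For a subspace $E\subset\CC^r$ let
$$c(E)=\max_\omega\rk\big(T_0(\omega)|_E\big)+\max_\omega\rk\big(T_1(\omega)|_E\big).$$
Put $\kappa=c(\CC^r)/r$ and $\kappa'=\min\{c(E)/\dim E:0<\dim E<r\}$, with $\kappa'=\infty$ if $r=1$. We call the problem \emph{stable} if $\kappa'>\kappa$.

\begin{theorem}\label{thm:stable}
Consider a stable problem, in either model, and let $L=s\pi\rho/2>0$. Almost surely:
\begin{enumerate}
\item If $s\le\kappa$, the only solution in $B_L^r$ is zero.
\item If $s>\kappa$, the values of the solutions in $B_L^r$ at any point that is not a node fill $\CC^r$.
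\end{enumerate}
\end{theorem}

\subsection{The rank of the space of solutions}

Let $B_L^*$ be the space of entire functions with $|F(z)|\le C(1+|z|)^Ce^{L|y|}$ for some $C$. Let $\mathcal V$ be the span, over the field of meromorphic functions, of the solutions with entries in $B^*_L$, and let $q$ be its dimension.

\begin{lemma}\label{lem:rank}
The number $q$ is almost surely constant. If $q>0$ then $s>\kappa$, and if $0<q<r$ then $s>\kappa'$.
\end{lemma}

\begin{proof}
Changing finitely many blocks does not change $\mathcal V$, because a solution can be multiplied by a polynomial that vanishes at the new nodes. If $q>0$, choose an $r\times q$ matrix $M$ whose columns are solutions with entries in $B_L^*$ and form a basis of $\mathcal V$. Let $M'$ be its first $q\times q$ submatrix with $\det M'\not\equiv0$. The position of $M'$ and the meromorphic matrix $S=M(M')^{-1}$ depend only on $\mathcal V$.

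The number $q$, the position of $M'$ and the entries of $S(z)$, for $z\in\mathbb Q+i\mathbb Q$, are measurable for the completed probability. Indeed, the events that define them are obtained from projections of Borel sets of pairs (configuration, entire matrix), and such projections are analytic sets. By Kolmogorov's law, $q$ and $S$ are deterministic.

Let $c_k$ be the maximal rank of $T_k(\omega)S(z)$. It is attained at almost every $(z,\omega)\in\R\times\T$. The marked nodes have an absolutely continuous intensity. So, almost surely, no node is a pole of $S$ and the maximal rank is attained at every $(x,\omega_x)$ with $x\in\Pi_k$. At such a node $T_k(\omega_x)S(x)M'(x)=0$. Thus $M'(x)$ has corank at least $c_k$, and $\det M'$ vanishes to order at least $c_k$. Since $\det M'\in B^*_{qL}$, Jensen's formula gives
\begin{equation}\label{jensen}
c_0n_0(R)+c_1n_1(R)\le\frac{2qLR}\pi+O(\log R)=qs\rho R+O(\log R).
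\end{equation}
By Lemma~\ref{lem:count}(2), $qs>c_0+c_1$. Finally, $c_0+c_1\ge c(E)$, where $E$ is the $q$-dimensional range of $S(z)$ at any point that is not a pole.
\end{proof}

This proves part (1) of Theorem~\ref{thm:stable}. It also reduces part (2) to the following statement:
\begin{equation}\label{star}
\text{for every $s>\kappa$, with positive probability there is a nonzero solution in $B_L^r$.}
\end{equation}
Indeed, apply \eqref{star} with a parameter in $(\kappa,\min(s,\kappa'))$. By Lemma~\ref{lem:rank}, almost surely $q=r$ for that parameter. After multiplication by $m_\eps$, we get an $r\times r$ matrix $M$ of solutions in $B_L^r$ with $\det M\not\equiv0$. Suppose that $z_0$ is not a node and $\det M(z_0)=0$. Constant column operations make one column vanish at $z_0$, and we divide that column by $z-z_0$. It remains a solution in $B_L^r$, and the order of the zero of $\det M$ drops. After finitely many steps $M(z_0)$ is invertible.

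\subsection{Existence in the Poisson model}

\begin{lemma}\label{lem:poisson}
Statement \eqref{star} holds in model (P).
\end{lemma}

\begin{proof}
Let $PW_L=B_L\cap L^2(\R)$, whose reproducing kernel equals $L/\pi$ on the real diagonal. Call a pair $\gamma$ formed by a node $x\in\Pi_k$ and a row of $T_k(\omega_x)$ a \emph{constraint} located at $x$. The mean number of constraints per unit length is $\kappa r\rho/2$. For $H\in PW_L^r$, let $(\mathcal AH)_\gamma$ be this row applied to $H(x)$, divided by the number of nodes in the block of $x$. The operator $\mathcal A:PW_L^r\to\ell^2$ is bounded, by the Plancherel--P\'olya inequality $\sum_{a\in\Z}\sup_{[a,a+1]}|H|^2\le C\|H\|^2$.

Suppose that $\mathcal A$ is almost surely injective. Its polar part $\mathcal U$, the strong limit of $\mathcal A(\mathcal A^*\mathcal A+1/n)^{-1/2}$, is then an isometry. So the functions $f_\gamma=\mathcal U^*\delta_\gamma$ have norm at most one and form a Parseval frame of $PW_L^r$. Testing the frame on reproducing kernels gives $\sum_\gamma|f_\gamma(t)|^2=rL/\pi$ for all real $t$. For $a,b\in\Z$ define
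$$\mu(a,b)=\E\sum_{\gamma\text{ located in }[a,a+1)}\ \int_b^{b+1}|f_\gamma(t)|^2dt .$$
The construction commutes with integer translations, so $\mu(a,b)$ depends only on $a-b$. Therefore
$$rL/\pi=\sum_a\mu(a,0)=\sum_b\mu(0,b)\le\kappa r\rho/2,$$
which says that $s\le\kappa$.
\end{proof}

\subsection{Existence in the ZeNN model}

Model (Z) is not stationary, and its two half-lines are mirror images. We use the Poisson model only locally. For $x\in\Pi_k$, let $\Theta_x$ be the orthogonal projection of $\CC^r$ onto $(\ker T_k(\omega_x))^\perp$.

\begin{lemma}\label{lem:good}
Let $s>\kappa$ and $\eps>0$. In both models there is almost surely a uniformly separated set of nodes $\Gamma$ such that:
\begin{enumerate}
\item for all large $|n|$, at most $\eps|J_n|$ nodes of $J_n$ lie outside $\Gamma$;
\item for every bounded family $h_x\in\operatorname{ran}\Theta_x$, there is $H\in B_L^r$ with $\Theta_xH(x)=h_x$ for all $x\in\Gamma$.
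\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain (1) with a fixed multiple of $\eps$. In model (Z), assume first that $p$ is continuous with compact support in $\R\setminus\{0\}$.

Let $\mathcal F_K$ be the compact family of entire $r\times r$ matrices with $M(0)=\mathrm{Id}$ and $\|M(z)\|\le K(1+|z|)^{-2}e^{L|y|}$. Given $K,R\ge1$, call a node $x$ \emph{good} if no other node lies within $1/K$ of it, and some $M_x\in\mathcal F_K$ satisfies $\Theta_{x'}M_x(x'-x)=0$ for all other nodes $x'$ with $|x'-x|\le R$. Let $\Gamma$ be the set of good nodes.

Theorem~\ref{thm:stable} is already proved for (P). Use it with a slightly smaller $s$ and multiply by $m_{\eps'}$, with $\eps'$ small. We find $K$ such that a node added to (P) at the origin is good with probability at least $1-\eps$, whatever the value of $R$. Now fix $R$ so large that $\sum_{t\in X,\,|t|>R}K/t^2\le1/2$ for every $1/K$-separated set $X\subset\R$.

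Given a bounded family $g_x\in\operatorname{ran}\Theta_x$, the function $H(z)=\sum_{x\in\Gamma}M_x(z-x)g_x$ lies in $B_L^r$. For $x'\in\Gamma$, only the terms with $|x-x'|>R$ contribute to $\Theta_{x'}H(x')-g_{x'}$, so this difference has norm at most $\frac12\sup_x|g_x|$. A Neumann series gives (2).

We turn to (1). In (P), conditionally on a node at $x$, the other nodes again follow (P). In (Z), each $\Pi_k$ has intensity
$$\sum_{j\ge1}\frac{p(x/j)}{j}\longrightarrow\int_0^\infty\frac{p(w)}w\,dw=\frac\rho2\qquad(|x|\to\infty),$$
by Riemann sums, and each term is $O(1/|x|)$. Condition on a given neuron placing a node at $x$. By Poisson approximation, the other marked nodes within distance $R$ of $x$, translated by $-x$, converge in total variation to those of (P) as $|x|\to\infty$, uniformly in that neuron. Hence in both models $\E\,\#(\Gamma\cap J_n)\ge(1-2\eps)\rho|J_n|$ for large $|n|$.

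This count depends on $O(|n|^3)$ blocks. Changing one block changes it by $O(KR)$, because good nodes are $1/K$-separated. Since $|J_n|\asymp n^2$, McDiarmid's inequality bounds the probability of a deviation $\eps\rho|J_n|$ by $2e^{-c|n|}$. The Borel--Cantelli lemma and Lemma~\ref{lem:count}(1) now give (1).

For general $p$, choose an even continuous $\tilde p\ge0$, with compact support in $\R\setminus\{0\}$, such that $\int\tilde p\le1$ and $\int|p-\tilde p|\,dw/|w|<\eps$. For small $\eps$ its density $\tilde\rho$ still satisfies $L>\kappa\pi\tilde\rho/2$. Couple the two systems, neuron by neuron, so that their common neurons form the system (Z) of $\min(p,\tilde p)$. By Lemma~\ref{lem:count}(1), each system has at most $2\eps|J_n|$ other nodes in $J_n$, for large $|n|$. Take for $\Gamma$ the common nodes that are good for $\tilde p$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:stable}]
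We prove \eqref{star} for (Z). If $\kappa=0$, constants are solutions, so let $\kappa>0$. Apply Lemma~\ref{lem:good} with a type $L'\in(\kappa\pi\rho/2,L)$ and a small $\eps$. By Lemma~\ref{lem:count}(1), $\Gamma$ meets both $\Pi_0$ and $\Pi_1$, so it contains a node $x_0$ with $\Theta_{x_0}\ne0$. Choose $H\in B_{L'}^r$ with $\Theta_{x_0}H(x_0)\ne0$ and $\Theta_xH(x)=0$ on the rest of $\Gamma$. Enlarge the set formed by $x_0$ and the nodes outside $\Gamma$ to a set $Z$ with $\lfloor2\eps|J_n|\rfloor$ points in $J_n$, for all large $|n|$. Then $m_\eps P_ZH$ is a nonzero solution. By Lemma~\ref{lem:scalar} it lies in $B_L^r$ once $L'+(2\pi+1)\eps\le L$.
\end{proof}

\subsection{Chains are stable}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Write the links of even index as the rows of $T_0$, and those of odd index as the rows of $T_1$. The value of $\kappa$ is as stated, so by Theorem~\ref{thm:stable} we only need to check stability. Take independent variables $\omega_0,\omega_1\in\T$ and put $\omega_k=\omega_{k\bmod2}$. Let $T$ be the matrix obtained by stacking $T_0(\omega_0)$ and $T_1(\omega_1)$, so that $(Tu)_k=u_k-\omega_ku_{k-1}$. Let $0<\dim E<r$.

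For open chains, $\ker T$ is spanned by a vector whose entries are distinct monomials in $\omega_0,\omega_1$. These monomials are linearly independent, so for some $(\omega_0,\omega_1)$ the vector lies outside $E$. Then $T$ is injective on $E$, and $c(E)\ge\dim E>\kappa\dim E$.

For closed chains, $T:\CC^r\to\CC^{r+1}$ is injective. Suppose that $c(E)\le\dim E$. Then $TE=T_0E\oplus T_1E$ for all $\omega_0,\omega_1$. The range of $T$ is annihilated by a covector $(\ell_k)$ of distinct monomials with $\ell_{k-1}=\omega_k\ell_k$. So this covector annihilates $T_0E\oplus0$, which means that
$$0=\sum_{k\text{ even}}\ell_k(u_k-\omega_ku_{k-1})=\sum_k(-1)^k\ell_ku_k\qquad\text{for all }u\in E\text{ and all }\omega_0,\omega_1 .$$
This forces $E=0$, a contradiction. Hence $c(E)\ge\dim E+1>\kappa\dim E$.
\end{proof}

We shall use two more stable problems, both with $\kappa=1$. The first has $r=1$ and asks for a function that vanishes on one of $\Pi_0,\Pi_1$. The second is \eqref{UV} in one variable, for which $r=2$ and $c(E)=2$ for every line $E$.

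\section{Proof of Theorem \ref{thm:stairs}}

\subsection{Sampling formulas in one variable}

The statements of this subsection hold almost surely, in both models, simultaneously for all $z_0\in\CC\setminus\R$.

\begin{lemma}\label{lem:sample}
If $L<\pi\rho$, there is a summable family $(a_x)$, indexed by the nodes, such that $F(z_0)=\sum_xa_xF(x)$ for all $F\in B_L$.
\end{lemma}

\begin{proof}
Fix $\beta\in(L/\pi,\rho)$. Lemma~\ref{lem:good}, applied to any stable problem, and Lemma~\ref{lem:count}(1) provide a separated set of nodes $Z$ with $\lfloor\beta|J_n|\rfloor$ points in $J_n$ for all large $|n|$. Let $m=m_{\pi\beta-L}$. By Lemma~\ref{lem:scalar}, $|Fm/P_Z|\le C\exp(-\frac12|z|^{4/5})$ outside a small fixed neighbourhood of $Z$. The residue theorem, on large circles that avoid this neighbourhood, gives
$$F(z_0)=\frac{P_Z(z_0)}{m(z_0)}\sum_{x\in Z}\frac{m(x)}{P_Z'(x)\,(z_0-x)}\,F(x).$$
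The same bound with $F=1$ shows that the residues $m(x)/P_Z'(x)$ are summable.
\end{proof}

For $e\in\ell^1(\Pi_k)$, define the functionals $e^+(v)=\sum_xe(x)v(x)$ and $e^-(v)=\sum_xe(x)\omega_xv(x)$ on $B_L$. Let $\ev$ denote evaluation at $z_0$. A \emph{window} is a set of consecutive integers.

\begin{lemma}\label{lem:dual}
Let $\mathcal W$ be a window of $r$ integers and $l\in\mathcal W$. Suppose that $s<1-1/r$ (open case) or $s<1+1/r$ (closed case). Then there are $e_k\in\ell^1(\Pi_k)$, $k\in\Z$, with $e_k=0$ unless link $k$ is imposed on open, respectively closed, chains on $\mathcal W$, such that
\begin{equation}\label{dual}
e_k^+-e_{k+1}^-=\delta_{kl}\ev\quad\text{on }B_L,\qquad\text{for all }k\in\mathcal W.
\end{equation}
\end{lemma}

\begin{proof}
Conjugating the marks does not change their law, and the two thresholds $1\pm1/r$ add up to $2$. So Proposition~\ref{prop:one} gives a chain $(u_k)_{k\in\mathcal W}$ \emph{of the opposite kind} for the marks $\bar\omega_x$, with entries in $B_{L'}$, where $L+L'<\pi\rho$, and with $u_k(z_0)=(-1)^k\delta_{kl}$.

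Take arbitrary $v_k\in B_L$, $k\in\mathcal W$, and extend both sequences by zero. The function $F=\sum_k(-1)^ku_kv_k$ lies in $B_{L+L'}$, and $F(z_0)=v_l(z_0)$. At a node $x$, grouping the terms in pairs gives
$$\pm F(x)=\sum_{k:\ x\in\Pi_k}\big(u_kv_k-u_{k-1}v_{k-1}\big)(x).$$
If $k-1,k\in\mathcal W$, then $u_{k-1}(x)=\omega_xu_k(x)$, and the $k$-th term equals $u_k(x)\big(v_k(x)-\omega_xv_{k-1}(x)\big)$. The terms at the two ends of $\mathcal W$ vanish if $u$ is closed. If $u$ is open, they are again bounded multiples of $v_k(x)-\omega_xv_{k-1}(x)$. Lemma~\ref{lem:sample} therefore yields
$$v_l(z_0)=\sum_k\big(e_k^+(v_k)-e_k^-(v_{k-1})\big),$$
with $e_k$ as stated and independent of $v$. Since the $v_k$ are arbitrary, this is \eqref{dual}.
\end{proof}

A \emph{dual chain} on a finite or infinite window $\mathcal W$ is a family of functionals $(\psi_k)_{k\in\mathcal W}$ on $B_L$ such that, whenever $k-1,k\in\mathcal W$, there is $e_k\in\ell^1(\Pi_k)$ with $\psi_k=e_k^+$ and $\psi_{k-1}=e_k^-$.

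\begin{lemma}\label{lem:telescope}
Let $l\in\Z$ and $n\ge1$.
\begin{enumerate}
\item If $s<1-\frac1{n+1}$, then $\ev$ is a finite sum of $l$-th entries of dual chains on $\Z$, each of which vanishes outside $n$ consecutive indices.
\item If $s<1+\frac1n$, then $\ev$ is a finite sum of $l$-th entries of dual chains on windows of $n+1$ integers.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $l-n\le a\le l$, let $e^a$ be given by the open case of Lemma~\ref{lem:dual} on $[a,a+n]$. It is supported in $[a+1,a+n]$, so \eqref{dual} holds for all $k\in\Z$. For $l-n\le a<l$, the difference $e=e^a-e^{a+1}$ therefore defines a dual chain $\psi^a_k=e_k^+=e_{k+1}^-$ on $\Z$. The first expression vanishes for $k\le a$, and the second for $k>a+n$. Since $e^l_l=0$ and $e^{l-n}_{l+1}=0$,
$$\sum_a\psi_l^a=(e_l^{l-n})^+-(e_l^l)^+=\ev .$$

(2) For $l-n\le a\le l-1$, let $e^a$ be given by the closed case on $[a+1,a+n]$. Put $e^{l-n-1}=e^l=0$. These two also satisfy \eqref{dual} on their windows, which do not contain $l$. For $l-n-1\le a<l$, the difference $e=e^{a+1}-e^a$ satisfies $e_k^+=e_{k+1}^-$ for $a+2\le k\le a+n$. So $\psi^a_{a+1}=e^-_{a+2}$ and $\psi^a_k=e_k^+$, for $a+2\le k\le a+n+1$, define a dual chain on $[a+1,a+n+1]$. The entries $\psi_l^a$ with $a\le l-2$ telescope to $(e_l^{l-1})^+$, while $\psi_l^{l-1}=-(e_{l+1}^{l-1})^-$. By \eqref{dual} their total is $\ev$.
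\end{proof}

\subsection{Proof of Proposition \ref{prop:many}}

\begin{proof}
(1) Dual chains remove a variable. Suppose that $(H_k)$ is a chain in variables $(z',z_\nu)$ and that $(\psi_k)$ is a dual chain on $\mathcal W$ in the variable $z_\nu$. The functions $\psi_kH_k$ of $z'$ lie in the corresponding space $B_L$, because the coefficients are summable. If $k-1,k\in\mathcal W$ and $x'$ is a node of link $k$ in the variables $z'$, then
$$(\psi_kH_k)(x')=\sum_xe_k(x)H_k(x',x)=\omega_{x'}\sum_xe_k(x)\,\omega_xH_{k-1}(x',x)=\omega_{x'}(\psi_{k-1}H_{k-1})(x').$$
So $(\psi_kH_k)$ satisfies all links inside $\mathcal W$.

Let $s$ be below the staircase. Since $s_2,\dots,s_{d-1}<1$, Lemma~\ref{lem:telescope}(1) applies in each of these variables, with a large enough length. Hence any entry $H_l$ of a chain, evaluated at non-real $z_2,\dots,z_{d-1}$, is a finite sum of entries of chains in $(z_1,z_d)$. We may therefore assume that $d=2$. Let $n$ be as in \eqref{below}.

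Suppose that $s_2<1-\frac1{n+1}$. The dual chains of Lemma~\ref{lem:telescope}(1) in $z_2$ turn $(H_k)$ into closed chains of length $n$ in $z_1$. These vanish by Proposition~\ref{prop:one}, as $s_1\le1+\frac1n$. Adding their $l$-th entries gives $H_l(\cdot,z_0)=0$.

Otherwise $s_1<1+\frac1n$. The dual chains of Lemma~\ref{lem:telescope}(2) in $z_1$ turn $(H_k)$ into open chains of length $n+1$ in $z_2$. These vanish as $s_2\le1-\frac1{n+1}$, and so $H_l(z_0,\cdot)=0$. In both cases $l\in\Z$ and $z_0\in\CC\setminus\R$ are arbitrary, so the chain is zero.

(2) Being above the staircase is an open condition. So it suffices to find $U,V$ of slightly smaller types, and then multiply both by $\prod_\nu m_\eps(z_\nu)$ to get the decay. Almost surely the origin is not a node in any variable.

If $s_2>1$, Theorem~\ref{thm:stable} gives a function $u$ vanishing on $\Pi_0^1$ and a function $v$ vanishing on $\Pi_1^2$, with $u(0)=v(0)=1$. Take $U=u(z_1)v(z_2)$ and $V=0$.

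If \eqref{above} holds, Proposition~\ref{prop:one} gives a closed chain $u^1$ and open chains $u^2,\dots,u^d$ on $[0,n-1]$, all equal to $(1,0,\dots,0)$ at the origin. Put $H_k(z)=\prod_\nu u_k^\nu(z_\nu)$ for $0\le k<n$, and $H_k=0$ otherwise. Links $1,\dots,n-1$ hold factor by factor, and links $0$ and $n$ hold because $u^1$ is closed. So $(H_k)$ is a chain. Let $U$ be the sum of its entries of even index, and $V$ the sum of those of odd index. Then $U(0)=1$, and adding the links of each parity gives \eqref{UV}.
\end{proof}

\subsection{Conclusion}\label{sec:conclusion}

\begin{proof}[Proof of Theorem \ref{thm:stairs}]
If $g\in L^2(Q)$ annihilates all the features, then $G((-1)^kz)$ is a chain for model (Z). Below the staircase it vanishes, by Proposition~\ref{prop:many}(1), so $g=0$.

Above the staircase, take $U,V$ from Proposition~\ref{prop:many}(2). For each integer $m\geq0$ the pair $z_1^mU$, $z_1^mV$ also satisfies \eqref{UV}. In model (Z), $\Pi_1=-\Pi_0$ with the same marks. It follows that
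$$G_m(z)=z_1^m\big(U(z)+(-1)^mV(-z)\big)$$
satisfies $G_m(\lambda)=\omega_\lambda G_m(-\lambda)$ for all $\lambda\in\Pi_0$. By the Paley--Wiener theorem, $G_m$ is the Fourier transform of a smooth function supported in $Q$, and by \eqref{null} this function annihilates all the features. Since $U\not\equiv0$, the $G_m$ of at least one parity are linearly independent. The features are real, so we may pass to real and imaginary parts.

If $\rho=\infty$, discard the neurons with $|W|<\delta$. What remains is model (Z) with a finite density that tends to infinity as $\delta\to0$. For small $\delta$ all $s_\nu<1/2$, which is below the staircase.
\end{proof}

\section{Proof of Theorem \ref{thm:band}}

\begin{proof}
In coordinate $\nu$, form the nodes of model (Z) using only the neurons $j\le N$. The function $h(v)=p(1/v)/v$ is bounded and continuous almost everywhere. For fixed $R$, uniformly in $|x-N\xi_\nu|\le R$, each of the two sets of nodes has intensity
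$$\sum_{j\le N}\frac{p(x/j)}j=\frac1{|x|}\sum_{j\le N}h(j/|x|)\longrightarrow\int_0^{1/|\xi_\nu|}h(v)\,dv=\frac{\rho(\xi_\nu)}2 ,$$
and each term is $O(1/N)$. By Poisson approximation, the marked nodes, translated by $-N\xi_\nu$ and restricted to $[-R,R]$, converge in total variation to those of model (P) with density $\rho(\xi_\nu)$. The convergence is joint in $\nu$, by independence. Below, $\Pi_0$ and $\Pi_1$ denote the product sets of this limit.

(1) In $L^2(Q)^2$ consider the vectors
$$\chi_t=(e^{-it\cdot x},-\omega_te^{it\cdot x})\quad(t\in\Pi_0),\qquad\chi_t=(-\omega_te^{-it\cdot x},e^{it\cdot x})\quad(t\in\Pi_1).$$
If $(g_0,g_1)$ annihilates them, then $U(z)=\int g_0e^{-iz\cdot x}dx$ and $V(z)=\int g_1e^{iz\cdot x}dx$ satisfy \eqref{UV}, and so vanish by Proposition~\ref{prop:many}(1). Thus the $\chi_t$ are almost surely complete. Hence there are $R$ and $A$ such that, with probability at least $1-\eps$, the vector $(1,0)$ is within $\eps/2$ of a combination of the $\chi_t$, $t\in[-R,R]^d$, whose coefficients have $\ell^1$ norm at most $A/2$.

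This event depends only on the marked nodes in the windows $[-R,R]$. So for the translated nodes of the layer it has probability at least $1-\eps-o(1)$. The map $(f_0,f_1)\mapsto e^{-iN\xi\cdot x}f_0+e^{iN\xi\cdot x}f_1$ has norm at most $\sqrt2$, and sends $(1,0)$ to the plane wave. It sends $\chi_t$ to $e^{-i\lambda\cdot x}-\omega_te^{i\lambda\cdot x}$, where $\lambda=\pm(N\xi+t)$ is a frequency of the layer. This is a feature times a constant of modulus $2$. Hence $\mathcal E_N(A)\le\eps$ on the event.

(2) By Proposition~\ref{prop:many}(2), there is $K$ such that, with probability at least $1-\eps$, some solution of \eqref{UV} satisfies
\begin{equation}\label{Kbound}
U(0)=1,\qquad|U(z)|+|V(z)|\le K(1+|z|)^{-d}\exp\Big(\sum_\nu L_\nu|y_\nu|\Big).
\end{equation}
Given $A$, fix $R\ge4AK$. With probability at least $1-\eps-o(1)$, there is then a pair obeying \eqref{Kbound} that satisfies \eqref{UV} at the translated nodes of the layer in $[-R,R]^d$. The function $G(z)=U(z-N\xi)+V(-z-N\xi)$ is the Fourier transform of some $g\in L^2(Q)$ with $\|g\|\le C_dK$, and $\int g\,e^{-iN\xi\cdot x}dx=G(N\xi)=1+o(1)$. For a feature with frequency $\lambda$ and mark $\omega$,
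$$G(\lambda)-\omega G(-\lambda)=(U-\omega V)(\lambda-N\xi)+(V-\omega U)(-\lambda-N\xi).$$
Each term on the right vanishes if its argument lies in $[-R,R]^d$, and otherwise has modulus at most $K/R$. By \eqref{null}, $|\int g\,\varphi_{\vec j}|\le K/R$ for every feature. Pairing with $g$ gives
$$C_dK\,\mathcal E_N(A)\ge1-o(1)-AK/R\ge1/2$$
for large $N$. So we can take $c=1/(2C_dK)$, which does not depend on $A$.
\end{proof}

\section{Proof of Theorem \ref{thm:kernel}}

\begin{proof}
We use model (Z) with $d=1$, and write $\lambda_j=jW_j$ and $\omega_j=e^{2ib_j}$. The case $\rho=\infty$ follows from the finite case by discarding neurons, as in Section~\ref{sec:conclusion}. So let $\rho<\infty$.

(1) By \eqref{null}, $g$ annihilates the features exactly when $F=G$ satisfies
\begin{equation}\label{oneD}
F(\lambda_j)=\omega_jF(-\lambda_j)\quad\text{for all }j .
\end{equation}
Equivalently, $(F(z),F(-z))$ solves the stable problem \eqref{UV}, which has $\kappa=1$. For $s\le1$, Theorem~\ref{thm:stable} gives $F=0$. For $s>1$ it gives a solution $(U,V)$ of type smaller than $L$ with $U(0)=1$. Multiplying it by $m_\eps$ and forming $G_0$ or $G_1$, as in Section~\ref{sec:conclusion}, we get a nonzero $F\in PW_L$ that satisfies \eqref{oneD}.

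(2) By \eqref{zentk}, $g$ is in the kernel of the ZeNTK exactly when it annihilates $1$, $\sin\phi_j$, $\cos\phi_j$ and $x\cos\phi_j$ for all $j$. Centering $I$ replaces $x$ by $x+x_0$ in the last family, which does not change the span. In terms of $G$ the conditions read
$$G(0)=0,\qquad G(\pm\lambda_j)=0,\qquad G'(\lambda_j)=-\omega_jG'(-\lambda_j).$$
Let $P(z)=\prod_j(1-z^2/\lambda_j^2)$. Its zeros are simple and $P'$ is odd. So the last two conditions say that $G=PF$, where $F$ is entire and satisfies \eqref{oneD}.

Let $s>3$. By part (1) there is a nonzero solution $F\in B_{L'}$ of \eqref{oneD} with $L'<L-\pi\rho$. By Lemmas~\ref{lem:count} and~\ref{lem:scalar}, $G=z^2m_\eps PF$ lies in $PW_L$ for small $\eps$. It gives a nonzero element of the kernel.

Conversely, let $s\le3$. Repeat the proof of Lemma~\ref{lem:rank} for the problem \eqref{UV}, now with $\mathcal V$ spanned by the solutions $H$ such that $PH$ has entries in $B_L^*$. This space is again unaffected by changing finitely many neurons, since we can multiply $H$ by a polynomial that vanishes at their old and new nodes. Suppose that $q>0$. Then $P^q\det M'\in B^*_{qL}$ vanishes to order at least $c_k+q$ on $\Pi_k$, so \eqref{jensen} holds with $c_k+q$ in place of $c_k$. Hence $qs>c_0+c_1+2q\ge3q$, a contradiction. Thus $q=0$, and every $g$ in the kernel has $F=0$.
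\end{proof}

\end{document}
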